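\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\eps}{\varepsilon}

\title{Tight Inapproximability of Zero-One Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-one composite optimization problem (0/1-COP) minimizes a smooth function plus the number of violated inequalities in a system of $n$ linear inequalities in $p$ unknowns. Augmented Lagrangian methods converge to a local minimizer when the smooth term is strongly convex and the matrix has full row rank. We determine how close to the global minimum any efficient method can come. For every $\eps>0$, it is NP-hard to distinguish systems in which all but $n^{\eps}$ inequalities can be satisfied with margin $n^{-1-\eps}$ from systems in which every point violates at least $n^{1-\eps}$ of them. The earlier NP-hardness results known to us give factors of the form $n^{o(1)}$. Consequently, the zero-one loss support vector machine is NP-hard to approximate within $\max\{n,p\}^{1-\eps}$, even under the two assumptions above, and the worst-case guarantee of the hinge loss has the best possible exponent. We also obtain the optimal exponents for the minimum number of violated linear inequalities and for proper agnostic learning of halfspaces with a margin. The reduction is deterministic. It is built from lossless expanders and does not use the PCP theorem.
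\end{abstract}

\section{Introduction.}
The subject of this paper is the zero-one composite optimization problem (0/1-COP)
\begin{equation}\label{cop}
\min_{w\in\R^p}\ f(w)+\lambda\|(Aw+b)_+\|_0,
\end{equation}
where $f$ is smooth, $\lambda>0$, $A\in\R^{n\times p}$, $b\in\R^n$, and $\|u_+\|_0$ is the number of positive entries of $u$. Its main instance is the support vector machine (SVM) with the zero-one loss, which goes back to Cortes and Vapnik \cite{CV}:
\begin{equation}\label{svm}
\min_{w\in\R^p}\ F(w):=\tfrac12\|w\|^2+\lambda\|(Aw+\one)_+\|_0 .
\end{equation}
Here the $i$th row of $A$ is $-y_ix_i^\top$, the label $y_i$ is $\pm1$, and the last coordinate of the sample $x_i$ equals one. Since (\ref{svm}) is NP-hard, the zero-one loss is usually replaced by the convex hinge loss.

A recent line of work keeps the zero-one loss. Wang et al.\ \cite{Wang} applied an alternating direction method to it. Zhang and Xiu \cite{ZX} designed an inexact augmented Lagrangian method (IALM) for (\ref{cop}), and proved that it converges to a local minimizer when $f$ is strongly convex with Lipschitz gradient and $A$ has full row rank. Zhang, Xiu and Qi obtained a local linear rate \cite{iNALM} and a dual method that needs no rank condition \cite{dual}. Local optimality, however, says little about the objective value. For instance, $w=0$ violates every inequality in (\ref{svm}) and is always a local minimizer. This raises the question behind the whole approach: \emph{can an efficient method that works with the zero-one loss guarantee a substantially better objective value than a convex surrogate?}

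Complexity theory has left this open, even for $f=0$. In that case (\ref{cop}) asks for the minimum number of violated linear inequalities. Arora et al.\ \cite{ABSS} and Amaldi and Kann \cite{AK} showed that this number is NP-hard to approximate within any constant. Their reductions rule out the factor $2^{\log^{1-\eps}n}$ unless NP has quasi-polynomial algorithms, while the factor $p+1$ is attainable in polynomial time. Guruswami and Raghavendra \cite{GR} and Feldman et al.\ \cite{FGKP} settled the maximization version, but their gaps for the minimization version are again $n^{o(1)}$.

The situation is similar for data in the unit ball with margin $\gamma$. The hinge loss gives the ratio $O(1/\gamma)$, which Birnbaum and Shalev-Shwartz \cite{BS} improved by a factor $\sqrt{\log(1/\gamma)}$. Daniely, Linial and Shalev-Shwartz \cite{DLS} proved a nearly matching lower bound for kernel methods. For arbitrary polynomial-time algorithms that output a halfspace, Diakonikolas, Kane and Manurangsi \cite{DKM} ruled out the ratio $(1/\gamma)^{1/\mathrm{poly}(\log\log(1/\gamma))}$. The reductions above start from probabilistically checkable proofs (PCPs), and are limited by the lack of PCPs with polynomially small error.

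We close these gaps by a direct reduction from 3SAT. Nonnegative variables describe the distributions of short hash values of an unknown assignment. When few inequalities are violated, these distributions have small support. A suitable hash function is then almost injective on the support, so the assignment can be decoded along a binary tree. A second layer of hashing makes the number of inequalities almost equal to the support size that can be decoded.

Several ingredients are borrowed. The local distributions are those of Sherali and Adams \cite{SA}, and hashing along a tree is due to Merkle \cite{Merkle}. Our hash functions are the expanders of Guruswami, Umans and Vadhan \cite{GUV}, in the linear form observed by Cheraghchi \cite{Cher}. The block decomposition in Lemma \ref{sign} comes from Berinde et al.\ \cite{BGIKS}. PCP-free gap theorems for short lists of local assignments were proved by Barto and Kozik \cite{BK}. We also recall, without having checked it, a 2026 announcement by OpenAI of PCP-free polynomial-factor hardness for the binary nearest codeword and closest vector problems. It uses sparse tables of Reed--Solomon evaluations with equations in characteristic two, and we use no result from it.

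Our contributions are the following.
\begin{itemize}
\item We prove that it is NP-hard to distinguish $n^\eps$ violated inequalities from $n^{1-\eps}$, even when the good solution has margin $n^{-1-\eps}$ (Theorem \ref{main}).
\item We determine the approximability of (\ref{svm}) in terms of each of $n$, $p$, $\sqrt\lambda\|A\|$ and $(\lambda n\max_i\|x_i\|^2)^{1/3}$. Classical convex methods achieve a ratio linear in each of them. The power $1-\eps$ is NP-hard for all four at once, under the assumptions of \cite{ZX} (Theorems \ref{svmhard} and \ref{svmeasy}).
\item We obtain the optimal exponents for the minimum number of violated inequalities, for sparse nonnegative solutions of linear equations, and for proper agnostic learning of halfspaces (Corollaries \ref{ulr} and \ref{learn}).
\end{itemize}

Section \ref{prelim} collects the facts on hashing. Sections \ref{local} and \ref{compress} contain the two combinatorial steps of the reduction. Section \ref{hard} turns them into linear inequalities and proves the main theorem. Section \ref{apps} treats the applications.

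\section{Notations and Preliminaries.}\label{prelim}
We write $[n]=\{1,\dots,n\}$ and $u_-=(-u)_+$. Logarithms have base two, and $\|\cdot\|$ is the Euclidean or spectral norm. An algorithm has \emph{ratio} $\alpha$ if it always returns a point whose value is at most $\alpha$ times the minimum. An integer $r\ge2$ is fixed in Sections \ref{prelim}--\ref{hard}, and constants in $O(\cdot)$ depend only on $r$.

A distribution is a probability measure on a finite set. It is \emph{$K$-sparse} if it has at most $K$ atoms. The image of $\nu$ under a map $\pi$ is $\pi_*\nu$, where $\pi_*\nu(y)=\sum_{\pi(x)=y}\nu(x)$; we use the same formula for real vectors. The total variation distance is $d(\nu,\nu')=\frac12\|\nu-\nu'\|_1$. It bounds the difference between the probabilities of any event, and it satisfies
\[
d(\pi_*\nu,\pi_*\nu')\le d(\nu,\nu'),\qquad d(\pi_*\nu,\pi'_*\nu)\le\nu(\pi\ne\pi').
\]

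\begin{definition}
A finite family $\cH$ of maps with a common domain is \emph{$(B,\eta)$-lossless} if $\E_{h\in\cH}|h(X)|\ge(1-\eta)|X|$ for every subset $X$ of the domain with $|X|\le B$.
\end{definition}

Apart from the NP-hardness of 3SAT and standard finite field computations, the reduction relies on one published result.

\begin{lemma}[{\cite[Theorem 3.3]{GUV}}]\label{guv}
Let $P$ be an irreducible polynomial of degree $\ell$ over $\F_q$, and let $u\ge2$ and $m\ge1$ be integers. For $y\in\F_q$ and a polynomial $\psi$ over $\F_q$ of degree less than $\ell$, put
\[
h_y(\psi)=\big((\psi^{u^j}\bmod P)(y)\big)_{j=0}^{m-1}\in\F_q^m .
\]
Every set $X$ of at most $u^m$ such polynomials satisfies
\[
\sum_{y\in\F_q}|h_y(X)|\ge\big(q-(\ell-1)(u-1)m\big)|X|.
\]
\end{lemma}

\begin{lemma}[Linear Lossless Families]\label{hash}
Let $\ell\ge2$, let $B\ge2$ be a power of two, and let $0<\eta<1$. Put $D=(2\ell\eta^{-1}\log B)^{r+1}$. In time polynomial in $\ell$, $B$ and $1/\eta$, one can construct a $(B,\eta)$-lossless family of at most $D$ linear maps from $\F_2^\ell$ to an $\F_2$-vector space $\Sigma$ with $8\le|\Sigma|\le DB^{1+1/r}$.
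\end{lemma}

\begin{proof}
Let $G$ be the least power of two with $G\ge\ell\eta^{-1}\log B$. Apply Lemma \ref{guv} with $u=G^r$, $q=G^{r+1}\le D$ and $m=\lceil\log B/\log u\rceil\le\log B$. Restrict the maps to polynomials with coefficients in $\F_2$. They are $\F_2$-linear because $q$ and $u$ are powers of two. We have $u^m\ge B$, $\ell um\le\eta q$, and
\[
8\le q^m\le(uB)^{1+1/r}=qB^{1+1/r}.
\]
The field and the polynomial $P$ can be constructed in deterministic polynomial time \cite{Shoup}.
\end{proof}

What matters here is that the number of maps depends on $B$ only through $\log B$. For a tuple $T=(h_1,\dots,h_k)\in\cH^k$, we write $T(x)=(h_1(x),\dots,h_k(x))$.

\begin{lemma}[Decoding]\label{decode}
Let $\cH$ be $(B,\eta)$-lossless, let $k\ge r$, and let $T$ be uniform in $\cH^k$.

(i) For every $B^r$-sparse distribution $\nu$, there are maps $\dec_T$ with values in the support of $\nu$ such that
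\[
\E_T\,\nu\{x:\dec_T(T(x))\ne x\}\le r\eta .
\]

(ii) If $\nu$ and $\nu'$ are $(B^r/2)$-sparse, then $d(\nu,\nu')\le\E_T\,d(T_*\nu,T_*\nu')+2r\eta$.
\end{lemma}

\begin{proof}
(i) We prove the following by induction on $j$. Given a finite measure $\nu$ with at most $B^j$ atoms, one can retain, for each $T\in\cH^j$, a set of atoms on which $T$ is injective, and lose on average at most a fraction $j\eta$ of the mass. The case $j=0$ is trivial.

For $j\ge1$, split the atoms into at most $B^{j-1}$ groups of size at most $B$. In each group $X$, retain one heaviest atom from every fiber of $h_1$. The retained mass is
\[
\int_0^\infty\big|h_1(\{x\in X:\nu(x)>\tau\})\big|\,d\tau ,
\]
and its expectation is at least $(1-\eta)\nu(X)$. Each fiber of $h_1$ now holds at most $B^{j-1}$ atoms. Apply the induction hypothesis to each fiber with the maps $h_2,\dots,h_j$. This proves the claim.

Now apply the claim to the first $r$ maps of $T$, and let $\dec_T$ invert $T$ on the retained atoms.

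(ii) Take the decoders for $(\nu+\nu')/2$. Their expected error probabilities under $\nu$ and $\nu'$ add up to at most $2r\eta$. Moreover, $d((\dec_T\circ T)_*\nu,(\dec_T\circ T)_*\nu')\le d(T_*\nu,T_*\nu')$. The triangle inequality gives the result.
\end{proof}

\section{Sparse Local Solutions.}\label{local}
In this section, we replace 3SAT by a system in which sparse local distributions already certify satisfiability. A \emph{constraint system} has a finite set $V$ of variables with values in an $\F_2$-vector space $\Sigma$, and constraints that involve at most three variables each. A \emph{window} is a set $J\subseteq V$ with $|J|\le3r+1$.

\begin{definition}\label{deflocal}
A \emph{$(K,\delta)$-local solution} assigns a $K$-sparse distribution $\nu_J$ on $\Sigma^J$ to every window $J$, such that:

(i) $d(\nu_{J'}|_J,\nu_J)\le\delta$ whenever $J\subseteq J'$, where $\nu_{J'}|_J$ is the marginal on $J$;

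(ii) a constraint with variable set $E$ is violated with $\nu_E$-probability at most $\delta$.
\end{definition}

By the probability of an event \emph{in} a window $J$, we mean its $\nu_J$-probability. If the event depends only on $J$, its probabilities in two windows containing $J$ differ by at most $2\delta$.

Let $\varphi$ be a 3SAT formula with $N$ variables and at most $N$ clauses, where $N\ge2$ is a power of two. Padding puts any formula in this form. Take from Lemma \ref{hash} a $(B,\eta)$-lossless family $\cH$ of linear maps $\F_2^N\to\Sigma$. For each clause $c$, let $g_c:\F_2^N\to\Sigma$ be the linear map that lists the variables of $c$, followed by zeros. The maps in $\cH$ and the maps $g_c$ are called \emph{probes}.

Consider the complete binary tree of dyadic intervals $I\subseteq[N]$. The system $\mathcal C(\varphi)$ has a variable $z_i$ for each $i\in[N]$, and a variable $z_{I,g}$ for each node $I$ and probe $g$. We identify $\F_2$ with a one-dimensional subspace of $\Sigma$, and let $e_i$ be the $i$th unit vector. The constraints are:
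\begin{itemize}
\item $z_i\in\F_2$ and $z_{\{i\},g}=g(z_ie_i)$, as one constraint for each $i$ and $g$;
\item $z_{I,g}=z_{I_0,g}+z_{I_1,g}$ for each $g$ and each node $I$ with children $I_0,I_1$;
\item $z_{[N],g_c}$ lists values that satisfy $c$, for each clause $c$.
\end{itemize}

\begin{theorem}[Decoding Theorem]\label{outer}
(i) If $\varphi$ is satisfiable, then so is $\mathcal C(\varphi)$.

(ii) Let $r\eta\le\delta\le N^{-r-8}$. If $\mathcal C(\varphi)$ has a $(B^r,\delta)$-local solution, then $\varphi$ is satisfiable.
\end{theorem}

\begin{proof}
(i) Given a satisfying assignment $x$, set $z_i=x_i$ and $z_{I,g}=g(\sum_{i\in I}x_ie_i)$.

(ii) Put $\delta_k=(16r)^k\delta$. For each node $I$ of height $k$, we construct a set $S_I$ of at most $r$ variables and a function $X_I:\Sigma^{S_I}\to\F_2^N$ such that
\begin{equation}\label{inv}
\nu_{S_I\cup\{z_{I,g}\}}\big(z_{I,g}\ne g(X_I)\big)\le\delta_k\qquad\text{for every probe }g.
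\end{equation}
For a leaf $I=\{i\}$, take $S_I=\{z_i\}$. Let $X_I=z_ie_i$ if $z_i\in\F_2$, and $X_I=0$ otherwise. Then (\ref{inv}) follows from Definition \ref{deflocal}(ii).

Suppose that (\ref{inv}) holds for the children $I_0,I_1$ of $I$, which have height $k$. Put $S=S_{I_0}\cup S_{I_1}$ and $X=X_{I_0}+X_{I_1}$. Let $\mathcal E_g$ be the event $z_{I,g}\ne g(X)$. Since $g$ is linear, $\mathcal E_g$ implies that the event in (\ref{inv}) occurs for one of the children, or that the sum constraint fails. The set $S\cup\{z_{I_0,g},z_{I_1,g},z_{I,g}\}$ has at most $2r+3\le3r+1$ elements. In this window, $\mathcal E_g$ has probability at most $2(\delta_k+\delta)+2\delta$. Therefore
\begin{equation}\label{Eg}
\nu_J(\mathcal E_g)\le2\delta_k+6\delta\qquad\text{for every window }J\supseteq S\cup\{z_{I,g}\}.
\end{equation}

The law of $X$ under $\nu_S$ is $B^r$-sparse. By Lemma \ref{decode}(i), some $T=(h_1,\dots,h_r)\in\cH^r$ satisfies $\nu_S(\dec_T(T(X))\ne X)\le\delta$. Define
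\[
S_I=\{z_{I,h_1},\dots,z_{I,h_r}\},\qquad X_I=\dec_T(z_{I,h_1},\dots,z_{I,h_r}).
\]
Fix a probe $g$ and work in the window $S\cup S_I\cup\{z_{I,g}\}$. Suppose that $\dec_T(T(X))=X$ and that none of $\mathcal E_{h_1},\dots,\mathcal E_{h_r},\mathcal E_g$ occurs. Then $X_I=X$ and $z_{I,g}=g(X_I)$. We apply (\ref{Eg}) and pass to the window $S_I\cup\{z_{I,g}\}$. This bounds the left side of (\ref{inv}) by
\[
(r+1)(2\delta_k+6\delta)+3\delta\le(8r+11)\delta_k\le\delta_{k+1},
\]
which completes the induction.

At the root, $\delta_{\log N}=N^{4+\log r}\delta\le N^{-5}$. Combine (\ref{inv}) for the probe $g_c$ with the constraint for $c$. It follows that $X_{[N]}$ violates $c$ with probability at most $\delta_{\log N}+3\delta\le4N^{-5}$ in the window $S_{[N]}$. There are at most $N$ clauses and $4N^{-4}<1$. Hence some value of $X_{[N]}$ satisfies $\varphi$.
\end{proof}

\section{Compression of Local Solutions.}\label{compress}
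Theorem \ref{outer} handles supports of size $B^r$, but a window has about $B^{3r}$ possible values. To reach the exponent $1-\eps$, we must store its distribution in $B^{r+O(1)}$ numbers. We store hashed images of it instead, and link them so that they still come from an actual distribution.

\begin{definition}
A \emph{table system} consists of finite label sets $\Omega_1,\dots,\Omega_t$ and a list of \emph{links}, each of which is a map $\pi:\Omega_i\to\Omega_j$. A \emph{$(K,\delta)$-solution} consists of $K$-sparse distributions $\xi_i$ on $\Omega_i$ with $d(\pi_*\xi_i,\xi_j)\le\delta$ for every link.
\end{definition}

Let $\mathcal C$ be a constraint system with variables $V$ and alphabet $\Sigma$. Take from Lemma \ref{hash} a $(B,\eta)$-lossless family $\cQ$ of linear maps $\Sigma^V\to\Gamma$. We regard $\Sigma^J$ as a subspace of $\Sigma^V$ by filling in zeros. A vector $v\in\Sigma^E$ is \emph{admissible} if it satisfies every constraint whose variables lie in $E$.

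The table system $\mathcal T(\mathcal C)$ has one table for each triple $(J,E,T)$. Here $J$ and $E$ are disjoint, $J\cup E$ is a window, $|E|\le3$, and $T\in\cQ^r\cup\cQ^{r+1}$. The label set is
\[
\Omega_{J,E,T}=\{(y,v):y\in T(\Sigma^J),\ v\in\Sigma^E\text{ admissible}\}.
\]
We omit $v$ when $E=\emptyset$. There are three kinds of links:
\begin{itemize}
\item[(a)] $(y,v)\mapsto y$, from $\Omega_{J,E,T}$ to $\Omega_{J,\emptyset,T}$;
\item[(b)] $(y,v)\mapsto y+T(v)$, from $\Omega_{J,E,T}$ to $\Omega_{J\cup E,\emptyset,T}$;
\item[(c)] $(y,v)\mapsto(y^-,v)$, from $\Omega_{J,E,T}$ to $\Omega_{J,E,T^-}$, for $T\in\cQ^{r+1}$. There are two such links. In one, the superscript deletes the first entry of both $T$ and $y$. In the other, it deletes the last.
\end{itemize}
Each label set has at most $|\Gamma|^{r+1}|\Sigma|^3$ elements. Each fiber of a link has at most $\max\{|\Gamma|,|\Sigma|^3\}$ elements.

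\begin{theorem}[Compression Theorem]\label{inner}
There is a constant $C_r\ge1$, depending only on $r$, such that the following hold with $K=B^r/2$.

(i) If $\mathcal C$ is satisfiable, then $\mathcal T(\mathcal C)$ has a $(1,0)$-solution.

(ii) If $r\eta\le\delta$ and $\mathcal T(\mathcal C)$ has a $(K,\delta)$-solution, then $\mathcal C$ has a $(K,C_r\delta)$-local solution.
\end{theorem}

\begin{proof}
(i) Given a satisfying assignment $z$, take the point mass at $(T(z_J),z_E)$ in each table. The links (a) and (c) clearly hold, and (b) holds by linearity.

(ii) Let $(\xi_{J,E,T})$ be a $(K,\delta)$-solution. For distributions that may depend on $T$, write $\alpha_T\approx\alpha'_T$ if $\E_T\,d(\alpha_T,\alpha'_T)=O(\delta)$, both for $T$ uniform in $\cQ^r$ and for $T$ uniform in $\cQ^{r+1}$. A $K$-sparse distribution $\nu$ on $\Sigma^J$ \emph{represents} $J$ if $\xi_{J,\emptyset,T}\approx T_*\nu$. By Lemma \ref{decode}(ii),
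\begin{equation}\label{unique}
\text{any two distributions that represent $J$ are at distance }O(\delta).
\end{equation}

\emph{Step 1: extension.} Suppose that $\nu$ represents $J$, and let $E$ be as in the definition of the tables. We construct a distribution $\nu'$ on $\Sigma^{J\cup E}$ with three properties: it represents $J\cup E$, its marginal on $J$ represents $J$, and its marginal on $E$ is supported on admissible vectors.

Let $\dec_T$ be the decoders of Lemma \ref{decode}(i) for $\nu$. Let $\nu^T$ be the law of $(\dec_T(y),v)$ when $(y,v)$ has law $\xi_{J,E,T}$. This distribution is $K$-sparse, and its $E$-part is admissible.

By link (a), the law of $y$ is $\approx T_*\nu$. If $y=T(x)$ with $x$ drawn from $\nu$, then $\dec_T(y)=x$ except with expected probability at most $\delta$. Hence, under $\xi_{J,E,T}$, we have $T(\dec_T(y))=y$ except with expected probability $O(\delta)$. This gives
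\begin{equation}\label{lift}
\xi_{J,E,T}\approx(T\times\mathrm{id})_*\nu^T .
\end{equation}

Now let $T$ be uniform in $\cQ^{r+1}$, so that $T^-$ is uniform in $\cQ^r$. For $y=T(x)$ as above, both $\dec_T(y)$ and $\dec_{T^-}(y^-)$ equal $x$ except with expected probability at most $2\delta$. Hence they agree under $\xi_{J,E,T}$ except with expected probability $O(\delta)$. With link (c), this yields, for either choice of the deleted entry,
\begin{equation}\label{move}
\E_{T\in\cQ^{r+1}}\,d(\nu^T,\nu^{T^-})=O(\delta).
\end{equation}
Draw $h_1,\dots,h_{2r}$ independently from $\cQ$ and consider the tuples
\[
(h_1,\dots,h_r),\ (h_1,\dots,h_{r+1}),\ (h_2,\dots,h_{r+1}),\ \dots,\ (h_{r+1},\dots,h_{2r}).
\]
Estimate (\ref{move}) applies to each of the $2r$ consecutive pairs. Thus $\E\,d(\nu^T,\nu^{T'})=O(\delta)$ for independent uniform $T,T'\in\cQ^r$. One more use of (\ref{move}) gives the same bound when $T$ is uniform in $\cQ^{r+1}$.

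Fix a tuple $T'$ for which the sum of these two conditional expectations is $O(\delta)$, and put $\nu'=\nu^{T'}$. Then $\nu^T\approx\nu'$, so (\ref{lift}) gives
\[
\xi_{J,E,T}\approx(T\times\mathrm{id})_*\nu' .
\]
By link (b) and linearity, $\nu'$ represents $J\cup E$. By link (a), $\nu'|_J$ represents $J$.

\emph{Step 2: consistency.} The only distribution on $\Sigma^\emptyset$ represents $\emptyset$. Adding one variable at a time by Step 1, we obtain a representative $\nu_J$ of every window $J$. Each is reached in at most $3r+1$ steps, so all implied constants depend only on $r$.

Apply Step 1 to $\nu_J$ and a singleton $E$. By (\ref{unique}), the resulting $\nu'$ is within $O(\delta)$ of $\nu_{J\cup E}$, and $\nu'|_J$ is within $O(\delta)$ of $\nu_J$. Thus $d(\nu_{J\cup E}|_J,\nu_J)=O(\delta)$. Chaining at most $3r+1$ such estimates proves Definition \ref{deflocal}(i).

Finally, apply Step 1 with $J=\emptyset$ and with $E$ the variable set of a constraint. By (\ref{unique}), $\nu_E$ is within $O(\delta)$ of a distribution on admissible vectors. This proves Definition \ref{deflocal}(ii).
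\end{proof}

\section{Hardness Analysis of 0/1-COP.}\label{hard}
It remains to express a table system by inequalities, any of which may be violated. The obvious way to enforce nonnegativity is to repeat each sign constraint $B^r$ times, but this would square the size of the instance. The next lemma enforces it approximately with a nearly linear number of inequalities. Approximate enforcement is enough, because Theorems \ref{outer} and \ref{inner} tolerate errors.

\begin{lemma}[Sign Test]\label{sign}
Let $M=2^\ell\ge4$ and $0<\delta<1$. Put $\beta=\delta/(\ell+1)$ and $\theta=\beta/(2M)$. In time polynomial in $M$ and $1/\delta$, one can construct a nonnegative rational matrix $W$ with $M$ columns such that, for some $U=(\ell/\delta)^{O(1)}$:

(i) $W$ has between $M$ and $UM^{1+1/r}$ rows, its row sums are at most $1$, and its column sums are at most $U$;

(ii) if $\zeta\in\R^M$ and $\|\zeta_-\|_1\ge\delta\max\{1,\|\zeta\|_1\}$, then at least $M/4$ entries of $W\zeta$ are at most $-\theta$.
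\end{lemma}

\begin{proof}
(i) Identify $[M]$ with $\F_2^\ell$ and put $\eta_0=\beta/16$. For each $s\in\{1,2,4,\dots,M\}$, take a $(2s,\eta_0)$-lossless family from Lemma \ref{hash}. For each map $h$ in it, cut every fiber into \emph{cells} of size $M/s$, allowing one smaller cell per fiber. For each cell, $W$ contains $M/s$ copies of the row that equals $s/M$ on the cell and zero elsewhere.

The row sums are at most $1$, and a pair $(s,h)$ adds exactly $1$ to each column sum. Such a pair has between $s$ and $s+D(2s)^{1+1/r}$ cells, where $D=(\ell/\delta)^{O(1)}$. It therefore contributes between $M$ and $5DM^{1+1/r}$ rows. There are at most $(\ell+1)D$ pairs, which proves (i).

(ii) After dividing $\zeta$ by $\max\{1,\|\zeta\|_1\}$, we may assume that $\|\zeta\|_1\le1$ and $\|\zeta_-\|_1\ge\delta$. Since $\sum_{k\le M}1/k\le\ell+1$, there is a $k\ge1$ for which the $k$th smallest entry is at most $-\beta/k$. Let $S$ be the set of positions of the $k$ smallest entries, and choose $s$ with $k\le s<2k$.

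Draw $h$ uniformly from the family for $s$. Let $c(X)$ be the number of its cells that meet $X$. Since $c(X)\ge|h(X)|$, we have
\begin{equation}\label{def}
\E\big[\,|X|-c(X)\,\big]\le2\eta_0s\qquad\text{whenever }|X|\le2s .
\end{equation}
List the positions of the positive entries in decreasing order of value. Split the list into blocks $P_0,P_1,\dots$ of size $s$, the last possibly smaller or empty.

At least $c(S\cup P_0)-|P_0|$ cells meet $S$ and avoid $P_0$. By (\ref{def}), the expected number of such cells is at least $k-2\eta_0s\ge3k/4$.

For $j\ge1$, at most $|S\cup P_j|-c(S\cup P_j)$ elements of $P_j$ lie in cells that meet $S$. Each has value at most $\|\zeta_{P_{j-1}}\|_1/s$. By (\ref{def}), the blocks $P_1,P_2,\dots$ put expected total mass at most $2\eta_0$ into the cells that meet $S$. The expected number of these cells that receive more than $\beta/(2k)$ of this mass is therefore at most $4\eta_0k/\beta=k/4$.

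Hence some $h$ has at least $k/2$ cells on which the sum of $\zeta$ is at most $-\beta/(2k)$. These cells give at least $kM/(2s)\ge M/4$ entries of $W\zeta$, each at most $-s\beta/(2kM)\le-\theta$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Gap Theorem]\label{main}
Fix $0<\eps<1$. Given a rational $n\times p$ matrix $A$ with $p\le n$ and $\|A\|\le1$, it is NP-hard to distinguish the following two cases.
\begin{itemize}
\item[] \textup{YES:} some $w$ with $\|w\|\le n^{1+\eps}$ satisfies $\|(Aw+\one)_+\|_0\le n^\eps$.
\item[] \textup{NO:} for every $w\in\R^p$, at least $n^{1-\eps}$ entries of $Aw$ are nonnegative.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Fix an integer $r\ge15/\eps$, and let $\varphi$ be a formula as in Section \ref{local}. Put
\[
\delta=N^{-r-9},\qquad\eta=\delta/r,\qquad B=N^C,\qquad M=B^{r+8},
\]
where the integer $C$ is chosen below and depends only on $r$. By padding, we may assume that $N\ge9C_r$ and $N\ge\log B$. Build the table system $\mathcal T(\mathcal C(\varphi))$, with label sets $\Omega_1,\dots,\Omega_t$. Take $W$ and $\theta$ from Lemma \ref{sign}.

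Call a quantity \emph{small} if it is at most $N^{O(1)}$, with an exponent that depends on $r$ but not on $C$. Since $\log B\le N$, Lemma \ref{hash} shows in turn that $|\cH|$, $\log|\Sigma|$, $|V|$ and $|\cQ|$ are small. So are $t$, the number of links, $U$ and $1/(\theta M)$. Moreover, $|\Sigma|$ and $|\Gamma|$ are at most a small factor times $B^{1+1/r}$.

Only finitely many small factors occur in this proof. We choose $C$ so large that each of them is at most $\sqrt B$. Since $(r+4)(1+1/r)\le r+7$, every label set then has at most $M$ elements. Every fiber of a link has at most $B^5$ elements.

\emph{Step 2: the matrix.} The unknown is $w=(w_0;\xi_1;\dots;\xi_t)$, where $w_0\in\R$ and $\xi_i\in\R^{\Omega_i}$. We embed each $\R^{\Omega_i}$ in $\R^M$ by filling in zeros. Let $\mathcal L$ consist of the following linear maps from $w$ to $\R^M$, for all tables $i$ and all links $\pi:\Omega_i\to\Omega_j$:
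\begin{equation}\label{maps}
0,\qquad \xi_i,\qquad \pm\frac{w_0-\one^\top\xi_i}{M}\,\one,\qquad \pm(\pi_*\xi_i-\xi_j).
\end{equation}
Define the matrix $Z$ by letting $Zw$ list the entries of
\begin{equation}\label{tests}
WL(w)+\theta w_0\one\quad(L\in\mathcal L)\qquad\text{and}\qquad\theta w_0-\xi_i(y)\quad(i\in[t],\ y\in\Omega_i).
\end{equation}
Let $Z$ have $n$ rows and $p$ columns. Then $p\le n$. Since $|\mathcal L|$ is small and $(r+8)(1+1/r)\le r+13$, we have
\begin{equation}\label{size}
B^{r+8}\le n\le B^{r+14}.
\end{equation}

Each map in (\ref{maps}) has absolute row sums at most $B^5+1$ and absolute column sums at most $2$. Thus $Z$ has absolute row sums at most $B^5+2$, and absolute column sums at most $2U|\mathcal L|+1+n\theta\le2B^6$. The spectral norm is at most the geometric mean of these two bounds, so $\|Z\|\le B^6$. The reduction outputs $A=-Z/B^6$. It runs in deterministic polynomial time because $r$ and $C$ are constants.

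\emph{Step 3: satisfiable formulas.} By Theorems \ref{outer}(i) and \ref{inner}(i), there are point masses $\xi_i$ that satisfy all links exactly. Put $\bar w=(1;\xi_1;\dots;\xi_t)$. Then $L(\bar w)\ge0$ for all $L\in\mathcal L$. Hence every entry of $Z\bar w$ is at least $\theta$, except for one entry per table. The vector $w=B^6\bar w/\theta$ therefore satisfies
\[
\|(Aw+\one)_+\|_0\le t\le B\le n^{1/r},\qquad
\|w\|=\frac{B^6\sqrt{t+1}}{\theta}\le B^7M\le n^{1+7/r}.
\]
This is the YES case.

\emph{Step 4: unsatisfiable formulas.} Put $K=B^r/2\le M/4$. Suppose that, for some $w$, fewer than $K$ entries of $Zw$ are nonpositive. We show that $\varphi$ is satisfiable.

The map $L=0$ produces at least $M$ entries equal to $\theta w_0$. Hence $w_0>0$, and we rescale so that $w_0=1$. By Lemma \ref{sign}(ii),
\begin{equation}\label{neg}
\|L(w)_-\|_1<\delta\max\{1,\|L(w)\|_1\}\qquad\text{for all }L\in\mathcal L .
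\end{equation}
If both $L$ and $-L$ lie in $\mathcal L$, adding their inequalities gives $\|L(w)\|_1<2\delta$, because $2\delta<1$. Thus
\[
|1-\one^\top\xi_i|<2\delta,\qquad\|\pi_*\xi_i-\xi_j\|_1<2\delta
\]
for all tables and links. Next, (\ref{neg}) gives
\[
\|\xi_i\|_1=\one^\top\xi_i+2\|(\xi_i)_-\|_1\le1+2\delta+2\delta\max\{1,\|\xi_i\|_1\}.
\]
Since $\delta\le1/8$, it follows that $\|\xi_i\|_1\le2$ and $\|(\xi_i)_-\|_1\le2\delta$.

By the second group of entries in (\ref{tests}), fewer than $K$ entries of $\xi_i$ are at least $\theta$. Set all other entries to zero. This changes $\xi_i$ by at most $2\delta+\theta M\le3\delta$ in the $\ell_1$ norm, and the remaining sum is within $5\delta$ of one. Normalizing gives a $K$-sparse distribution $\xi_i'$ with $\|\xi'_i-\xi_i\|_1\le8\delta$. Every link then satisfies $\|\pi_*\xi'_i-\xi'_j\|_1\le18\delta$, so $(\xi_i')$ is a $(K,9\delta)$-solution.

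By Theorem \ref{inner}(ii), $\mathcal C(\varphi)$ has a $(K,9C_r\delta)$-local solution. Since $9C_r\delta\le N^{-r-8}$, Theorem \ref{outer}(ii) shows that $\varphi$ is satisfiable.

Consequently, if $\varphi$ is unsatisfiable, then $Aw$ has at least $K$ nonnegative entries for every $w$. By (\ref{size}), $K\ge B^{r-1}\ge n^{1-15/r}\ge n^{1-\eps}$. This is the NO case.
\end{proof}

\section{Applications.}\label{apps}
In this section, $a_i^\top$ denotes the $i$th row of $-A$. When we invoke Theorem \ref{main}, we may take $\eps$ small and $n$ large.

\subsection{Support Vector Machine.}
For an instance of (\ref{svm}), put $R=\max_i\|x_i\|$.

\begin{theorem}[Lower Bound]\label{svmhard}
For every $0<\eps<1$, it is NP-hard to approximate (\ref{svm}) with ratio
\[
\max\big\{n,\ p,\ \sqrt\lambda\,\|A\|,\ (\lambda nR^2)^{1/3}\big\}^{1-\eps}.
\]
This holds even when $\lambda=1$ and $A$ has full row rank.
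\end{theorem}

\begin{proof}
Take an $n\times p$ instance of Theorem \ref{main} with $\eps_0=\eps/4$ in place of $\eps$. For each $i\in[n]$ and $\sigma\in\{-1,1\}$, create the sample
\[
x_{i,\sigma}=\big(\sigma na_i;\ e_{i,\sigma}/(2n);\ 1\big)\in\R^{p+2n+1}
\]
with label $\sigma$, where the $e_{i,\sigma}$ are the unit vectors of $\R^{2n}$. Set $\lambda=1$. The middle block gives the new matrix full row rank. All four parameters of the new instance are at most $4n$.

In the YES case, the point $(w/n;0;0)$ has value at most $\frac12n^{2\eps_0}+2n^{\eps_0}\le3n^{2\eps_0}$.

In the NO case, suppose that a point $w'$ with first block $w$ has value less than $n^{1-\eps_0}$. Then $\|w'\|<\sqrt{2n}$. At least $n^{1-\eps_0}$ indices satisfy $\langle a_i,w\rangle\le0$. For each of them, the average of the two margins $\sigma\langle x_{i,\sigma},w'\rangle$ is at most $\|w'\|/(2n)<1$, because the last coordinate cancels. One of the two inequalities is therefore violated. Hence the value is at least $n^{1-\eps_0}$, a contradiction.

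For large $n$, we have $3n^{2\eps_0}(4n)^{1-4\eps_0}<n^{1-\eps_0}$. An algorithm with the stated ratio thus separates the two cases.
\end{proof}

These instances satisfy the assumptions on $f$ and $A$ under which IALM converges in \cite{ZX}. Unless $\mathrm P=\mathrm{NP}$, no choice of parameters, starting point or inner solver gives that method the above ratio in polynomial time. The next theorem shows that all four exponents are sharp. It adapts two standard arguments: the hinge relaxation, and the deletion of small subsystems as in \cite{AK}.

\begin{theorem}[Upper Bound]\label{svmeasy}
For rational data, one can compute in polynomial time a local minimizer of (\ref{svm}) with ratio
\[
\min\big\{n,\ p+1,\ 4+\sqrt{2\lambda}\,\|A\|,\ 4+2(\lambda nR^2)^{1/3}\big\}.
\]
\end{theorem}

\begin{proof}
Let $w^*$ be a global minimizer that violates $k$ inequalities, and put $F^*=\frac12\|w^*\|^2+\lambda k>0$. We generate candidates by solving polynomially many convex quadratic programs.

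The first candidate minimizes
\[
H(w)=\tfrac12\|w\|^2+\lambda\sum_i(2-\langle a_i,w\rangle)_+ .
\]
We have $F\le H$ and $H(2w^*)\le4F^*+2\lambda\sum|\langle a_i,w^*\rangle|$, where the sum runs over the $k$ violated inequalities. The last term is at most $2\lambda\sqrt k\,\|A\|\|w^*\|\le\sqrt{2\lambda}\,\|A\|F^*$, which gives the third ratio. It is also at most $2\lambda kR\|w^*\|\le\sqrt{8R^2F^*}\,F^*$. The candidate $w=0$ has value $\lambda n$, and
\[
\min\{\sqrt{8R^2F^*},\ \lambda n/F^*\}\le2(\lambda nR^2)^{1/3}.
\]
This gives the fourth ratio.

For $S\subseteq[n]$, let $v(S)\in[0,\infty]$ be the minimum of $\frac12\|w\|^2$ subject to $\langle a_i,w\rangle\ge1$ for $i\in S$. Start from $S=[n]$ and repeat the following until $S$ is empty. Record the minimizer if $v(S)$ is finite. Then find an inclusion-minimal $S'\subseteq S$ with $v(S')=v(S)$, and delete $S'$ from $S$. The set $S'$ is nonempty. It has at most $p+1$ elements, by Carath\'eodory's theorem applied to the KKT or Farkas multipliers.

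Consider the first $S$, possibly empty, with $v(S)\le\frac12\|w^*\|^2$. Every set deleted before it contains an inequality violated by $w^*$, so at most $k$ sets were deleted. The corresponding candidate has value at most $\frac12\|w^*\|^2+\lambda\min\{n,(p+1)k\}\le\min\{n,p+1\}F^*$.

Finally, take the best candidate and let $S$ be the set of inequalities it satisfies. Return the minimizer $\widehat w$ that defines $v(S)$. This does not increase $F$. A point near $\widehat w$ still violates every inequality that $\widehat w$ violates. It either satisfies all of $S$, and then has no smaller norm, or it pays an additional $\lambda$. Hence $\widehat w$ is a local minimizer.
\end{proof}

\subsection{Systems of Linear Inequalities.}
The first part of the next result matches the ratio $\min\{n,p+1\}$ for the problem studied in \cite{ABSS,AK}.

\begin{corollary}\label{ulr}
Let $0<\eps<1/2$.

(i) It is NP-hard to approximate the minimum number of violated inequalities, among $n$ linear inequalities in $p$ unknowns, with ratio $\max\{n,p\}^{1-\eps}$.

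(ii) Given linear equations in $p$ unknowns, it is NP-hard to distinguish the case that some nonnegative solution has at most $p^\eps$ nonzero entries from the case that none has at most $p^{1-\eps}$.
\end{corollary}

\begin{proof}
(i) Apply Theorem \ref{main}, with $\eps/3$ in place of $\eps$, to the system $Aw+\one\le0$.

(ii) Use the table system in the proof of Theorem \ref{main}, with the equations $\one^\top\xi_i=1$ and $\pi_*\xi_i=\xi_j$. Add unused unknowns so that $p=B^{r+9}$. If $\varphi$ is satisfiable, there is a nonnegative solution with $t\le B\le p^\eps$ nonzero entries. Conversely, a nonnegative solution with at most $p^{1-\eps}\le B^r/2$ nonzero entries is a $(B^r/2,\delta)$-solution. Then $\varphi$ is satisfiable by Theorems \ref{inner} and \ref{outer}.
\end{proof}

\subsection{Agnostic Learning of Halfspaces.}
Consider a distribution of labeled examples $(x,y)$ with $x$ in the unit ball of $\R^p$. Let $\mathrm{opt}_\gamma$ be the minimum of $\Pr[y\langle w,x\rangle<\gamma]$ over unit vectors $w$. A \emph{proper learner with ratio $\alpha$} receives $\gamma$, an accuracy $\tau$ and independent examples. With probability at least $2/3$, it returns a halfspace whose classification error is at most $\alpha\,\mathrm{opt}_\gamma+\tau$. The hinge loss gives $\alpha=O(1/\gamma)$; see \cite{DLS}.

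\begin{corollary}\label{learn}
Let $0<\eps<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner that runs in time polynomial in $p$, $1/\gamma$ and $1/\tau$ has ratio $\max\{p,1/\gamma\}^{1-\eps}$.
\end{corollary}

\begin{proof}
Take an instance of Theorem \ref{main} with $\eps_0=\eps/4$, and use the uniform distribution on the $2n$ examples $(a_i,1)$ and $(-a_i,-1)$. Set $\gamma=n^{-1-\eps_0}$ and $\tau=1/n$. In the YES case, $\mathrm{opt}_\gamma\le n^{\eps_0-1}$, so a successful run returns a halfspace with error at most $n^{-2\eps_0}+1/n$.

A halfspace with normal $w$ and any offset can classify both $a_i$ and $-a_i$ correctly only if $\langle a_i,w\rangle>0$. In the NO case, every halfspace therefore has error at least $n^{-\eps_0}/2$. The error of the output can be computed exactly, so this decides 3SAT with one-sided error.
\end{proof}

\section{Conclusion.}
We have determined the polynomial-time approximability of the zero-one loss SVM up to an arbitrarily small change in the exponent. Strong convexity and full row rank give convergence to a local minimizer, but they do not improve the worst-case approximation exponent. In the worst case, no efficient method beats the convex methods of Theorem \ref{svmeasy} by a polynomial factor, unless $\mathrm P=\mathrm{NP}$. A stronger guarantee for direct methods must therefore use further properties of the data.

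The proof uses nonnegativity in an essential way, so it does not cover sparse solutions of linear equations with unrestricted signs. It also leaves open whether the NO case of Theorem \ref{main} can be strengthened from $n^{1-\eps}$ to $(1/2-\eps)n$ violated inequalities.

\end{document}
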